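# Exact and Subexponential Solvers for Branched Optimal Transport with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Branched optimal transport (BOT) asks for the cheapest network between sources and sinks when a flow $m$ costs $m^\alpha$ per unit length, $0<\alpha<1$. For $n$ terminals, the known exact solvers search through $n^{\Theta(n)}$ tree topologies. We determine how many of them are needed. First, in the plane, a list of $2^{O(n)}$ topologies, computed from the terminal positions alone, contains an optimal one for all supplies, demands and exponents. In each fixed dimension $d\ge3$, the worst-case size of the shortest such list for a given $\alpha$ is $\min\{n,2/(1-\alpha)\}^{\Theta(n)}$. Consequently, BOT can be solved exactly in single-exponential time. Second, an input of length $L$ can be solved to relative error $\varepsilon$ in time $(L/\varepsilon)^{O(n^{1-1/d})}$, with no restriction on the masses. Finally, we prove that planar BOT is strongly NP-hard for every rational $\alpha\in(0,1)$.

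## 1 Introduction

In many transportation systems, doubling the load on a route less than doubles its cost. Efficient networks then bundle their flows and take the shape of trees. Branched optimal transport (BOT), which goes back to Gilbert [12], is the standard model of this effect [2].

An instance is a finitely supported signed measure $\mu$ on $\mathbb R^d$, $d\ge2$, with total mass zero. Its atoms are the *terminals*: the positive ones are sources and the negative ones are sinks. A *network* for $\mu$ is a finite family of directed segments $e$, from $e^-$ to $e^+$, with flows $m_e\ge0$. Endpoints other than terminals are *branching points* (BPs). For a given $\alpha\in(0,1)$, the task is to find

$$
\|\mu\|=\min\sum_e m_e^\alpha\,|e^+-e^-|\qquad\text{subject to}\qquad\sum_e m_e(\delta_{e^-}-\delta_{e^+})=\mu. \tag{1}
$$

The limit $\alpha=1$ is optimal transport, and the limit $\alpha=0$ contains the Euclidean Steiner tree problem.

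**The topology bottleneck.** Once the tree topology is fixed, (1) is a convex problem. However, there are $(2n-5)!!$ full topologies on $n$ terminals. Branch-and-bound methods prune this set for Steiner trees [17] and for a single source [19], without a better worst-case guarantee. For multiple sources, Lippmann, Fita Sanmartín and Hamprecht [14] developed the geometry optimization and a greedy topology search. They identified the super-exponential number of topologies as the central difficulty, and they could check their heuristic against exhaustive search for up to nine terminals. Cherkashin and Petrov [4] completed the proof that planar BPs have degree three. The exact method they describe also tries all topologies, and they note that no algorithm is known for $d>2$.

Our contributions are the following.

1. We determine the number of topologies that have to be considered when only the terminal positions are known, up to a constant in the exponent (Theorem 4.2). It is $2^{\Theta(n)}$ in the plane, uniformly in $\alpha$. For fixed $d\ge3$ it is $\min\{n,2/(1-\alpha)\}^{\Theta(n)}$.
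2. We give an exact solver with running time $2^{O(n)}L^{O(1)}$ (Theorem 5.1) and a $(1+\varepsilon)$-approximate solver with running time $(L/\varepsilon)^{O(n^{1-1/d})}$ (Theorem 5.3). Both allow any number of sources and arbitrary masses.
3. We prove strong NP-hardness in the plane for every rational $\alpha\in(0,1)$ (Theorem 6.1).

Throughout, $d$ is fixed. Inputs have integer coordinates and masses, and $L$ is their total bit length.

## 2 Topology and geometry of optimal networks

Networks can be superposed and reversed, so $\|\mu+\nu\|\le\|\mu\|+\|\nu\|$ and $\|-\mu\|=\|\mu\|$. We need two further standard facts, proved in App. A.

**Lemma 2.1.** *Let $\mu\ne0$ have $n$ terminals.*

**(a)** *The minimum in (1) is attained by a network in the convex hull of the terminals.*

**(b)** *In any optimal network, delete the edges of zero flow or length, place vertices wherever edges meet, and suppress BPs of degree two. The result is a forest with at most $2n-2$ vertices, whose straight edges meet only in common endpoints.*

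We call this an *optimal forest*. Each of its flows is the total mass on one side of an edge. In particular, integer masses give integer flows.

**Lemma 2.2.** *Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, and suppose that no terminal has its $f$-value in the interval $(s,t)$. Then $\|\mu\|\ge(t-s)\,|\mu(\{f\le s\})|^\alpha$.*

A *full tree topology* on a finite set $X$ is a tree with leaf set $X$ whose other vertices have degree three. Every instance supported in $X$ determines the flows on it. Some points of $X$ may have mass zero.

**Definition 2.1.** A full tree topology is *optimal for $\mu$* if some placement of its BPs has cost $\|\mu\|$. A *catalogue* for $X$ is a list of full tree topologies that contains an optimal one for every instance supported in $X$. We write $N_d(n,\alpha)$ for the least number such that every set of $n$ points in $\mathbb R^d$ has a catalogue of at most that size.

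An optimal forest is refined to an optimal topology as follows. Attach each terminal as a pendant leaf, join the components and the unused points of $X$ arbitrarily, suppress vertices of degree two, and split vertices of degree above three. Every new edge has zero flow or can be given zero length.

## 3 Separation properties of optimal networks

In this section we show that an optimal forest can be split evenly at few vertices, along a region with a short description. None of the bounds depends on the masses.

### 3.1 Non-optimality of close parallel edges

Put $\gamma=2-2^\alpha$, so that $1-\alpha\le\gamma<1$. Consider subsegments $[a,b]$ and $[a',b']$ of two different edges of an optimal forest. Suppose that both have length $\ell$ and are oriented along their flows $m\ge m'$.

Reroute the smaller flow along $a'\to a\to b\to b'$. By concavity, $(m+m')^\alpha-m^\alpha\le(2^\alpha-1)m'^\alpha$. The cost therefore changes by at most

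$$
m'^\alpha\big(|a-a'|+|b-b'|+(2^\alpha-1)\ell-\ell\big).
$$

Optimality gives

$$
|a-a'|+|b-b'|\ge\gamma\ell. \tag{2}
$$

This is a form of the gap property used for geometric spanners [3]. Related quantitative regularity estimates for Steiner trees are proved in [5].

**Lemma 3.1.** *A cube of side $\ell$ meets at most $\Lambda=(7\sqrt d/\gamma)^{2d}$ edges of an optimal forest that have length at least $\ell$.*

*Proof.* Each such edge has a subsegment of length $\ell$ inside the concentric cube of side $3\ell$. Divide this cube into at most $(7\sqrt d/\gamma)^d$ cells of diameter less than $\gamma\ell/2$. By (2), no two of the subsegments start in the same cell and end in the same cell. ∎

### 3.2 Balanced separators

For $d\ge3$, call a geometric forest *admissible* if it is a subgraph of an optimal forest. For $d=2$, call every crossing-free straight-line forest admissible. A *$k$-region* is a closed axis-parallel cube if $d\ge3$, and a union of at most $k$ closed triangles if $d=2$. Put $\theta=1-3^{-d}/2$.

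**Lemma 3.2.** *There is a number $K$, with $K=4$ for $d=2$ and $K=O_d(\Lambda)$ for $d\ge3$, such that the following holds. Let $F$ be an admissible forest with $N$ vertices, let $U$ be a set of at least $4\cdot3^d$ of them, and put $k=\lceil KN^{1-1/d}\rceil$. Then there are a $k$-region $R$ and a set $Y$ of at most $k$ vertices in $R$ such that the sets*

$$
A=(V(F)\cap R)\setminus Y,\qquad B=V(F)\setminus R
$$

*are joined by no edge, and each contains at most $\theta|U|$ points of $U$.*

*Proof.* Let $d=2$. Enclose $F$ in a triangle and complete it to a straight-line triangulation with $N+3$ vertices. Miller's theorem [16] states that a vertex-weighted plane triangulation on $N'$ vertices has a simple cycle with at most $\sqrt{8N'}$ vertices whose interior and exterior each carry at most $2/3$ of the weight. Give unit weight to the points of $U$. Let $R$ be the closed polygon bounded by the cycle, and let $Y$ be the vertices of $F$ on the cycle.

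For $d\ge3$ we follow the method of Smith and Wormald [18]. Let $Q$ be a smallest axis-parallel cube containing at least $3^{-d}|U|/2$ points of $U$, and let $s>0$ be its side. For $t\in[1,2]$, let $Q_t$ be the concentric cube of side $ts$. Since $Q_2$ is covered by $3^d$ cubes smaller than $Q$, it contains fewer than $|U|/2$ points of $U$. Hence every $Q_t$ splits $U$ as required.

Call an edge *cut* if exactly one of its endpoints is in $Q_t$, and put $j=\lceil N^{1/d}\rceil$. An edge shorter than $s/j$ is cut for a set of $t$ of measure at most $2/j$. So some $t$ cuts at most $2N/j$ such edges. The boundary of $Q_t$ is covered by $2d(2j)^{d-1}$ cubes of side $s/j$. By Lemma 3.1, at most $2d(2j)^{d-1}\Lambda$ longer edges are cut. Take $R=Q_t$, and let $Y$ be the inner endpoints of the cut edges. ∎

The region $R$ depends on the unknown BPs, but we only need its intersection with the terminals. Boxes and half-planes cut polynomially many subsets out of a finite set, and these can be listed in polynomial time. A triangle is an intersection of three half-planes. Hence:

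> $(\ast)$ If $|Z|\le N$, a list of $N^{O_d(k)}$ subsets that contains $Z\cap R$ for every $k$-region $R$ can be computed in polynomial time per entry.

## 4 The number of relevant topologies

### 4.1 Recursive construction of a catalogue

Exponential bounds for the number of plane graphs with bent edges on a fixed point set were proved by Francke and Tóth [8]. We need a constructive bound that allows free branching points and also holds in higher dimensions.

A *forest of type $(Z,N)$*, where $Z\subseteq X$, is an abstract forest on $N$ vertices, $|Z|$ of which are labelled bijectively by $Z$. We construct a list $\mathcal L(Z,N)$ that contains every such forest having an admissible drawing with each labelled vertex at its label.

Put $\theta'=(1+\theta)/2$, and let $N_0$ be a threshold chosen below. For $N\le N_0$, list all forests of type $(Z,N)$. There are at most $(N+1)^N$ of them. For $N>N_0$, put $k=\lceil KN^{1-1/d}\rceil$ and run through all of the following choices:

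1. a set $Z'\subseteq Z$ from $(\ast)$ and a set $Z''\subseteq Z$ of at most $k$ points;
2. integers $N_1,N_2\le\theta'N$ with $N\le N_1+N_2\le N+k$;
3. one forest from $\mathcal L(Z'\cup Z'',N_1)$ and one from $\mathcal L((Z\setminus Z')\cup Z'',N_2)$;
4. an identification of $N_1+N_2-N$ vertices of the first forest with as many vertices of the second.

Keep the result if it is a forest of type $(Z,N)$.

To see that no admissible forest is missed, apply Lemma 3.2 with $U=V(F)$. The subgraph induced on $A\cup Y$ is admissible. So is the graph of the remaining edges on $B\cup Y$. If $k\le(\theta'-\theta)N$, both have at most $\theta'N$ vertices. By induction they occur in step 3, for $Z'=Z\cap R$ and $Z''=Z\cap Y$.

Let $c(N)$ bound both the length of the lists and the number of polynomial-time steps needed to produce them. For a constant $C=C(d)$, we can take

$$
\log c(N)\le Ck\log N+\max_{N_1,N_2}\big(\log c(N_1)+\log c(N_2)\big). \tag{3}
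$$

Put $\beta=1-1/(2d)$ and $b=\theta'^{\,\beta-1}-1>0$. Choose $N_0=(2K)^{O_d(1)}$ so that every $N>N_0$ satisfies

$$
(1-\theta')N\ge2,\qquad k\le(\theta'-\theta)N,\qquad (C\log N+1)k\le bN^\beta .
$$

The first condition also gives $N\ge4\cdot3^d$.

We claim that $\log c(N)\le a(N-N^\beta)$ for all $N\ge2$, where $1\le a=O_d(\log N_0)$. For $N\le N_0$ this holds by the choice of $a$. For $N>N_0$ we have $N_i\ge2$ and

$$
N_1^\beta+N_2^\beta\ge(N_1+N_2)(\theta'N)^{\beta-1}\ge(1+b)N^\beta .
$$

Inserting the induction hypothesis into (3) gives

$$
\log c(N)\le Ck\log N+a(N+k)-a(1+b)N^\beta\le a(N-N^\beta).
$$

Finally, collect the lists $\mathcal L(Z,N)$ for all $Z\subseteq X$ and $N\le2n-2$. Refine each forest without unlabelled leaves or isolated vertices as in Sect. 2. This yields a catalogue of size $(2K)^{O_d(n)}$.

### 4.2 Matching lower bounds

The constant $K$ is absolute in the plane, whereas for $d\ge3$ it grows as $\alpha\to1$. This difference is real. Place $k$ sources on a circle in $\mathbb R^3$ and $k$ sinks on its axis. For $\alpha=1$ all transport plans between them have the same cost. For $\alpha$ slightly below one, the masses can single out any of the $k!$ matchings. The following lemma is proved in App. B.

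**Lemma 4.1.** **(a)** *For all $d\ge2$ and $\alpha\in(0,1)$, we have $N_d(n,\alpha)\ge2^{\lfloor n/4\rfloor}$.*

**(b)** *There is an absolute constant $k_0$ such that $N_d(n,\alpha)\ge(k!)^{\lfloor n/(2k)\rfloor}$ whenever $d\ge3$, $k\ge k_0$ and $1-\alpha\le k^{-13}$.*

Apply (b) with $k=\lfloor\min\{n/2,(1-\alpha)^{-1/13}\}\rfloor$ if this is at least $k_0$, and apply (a) otherwise. Together with Sect. 4.1 and the trivial bound $(2n-5)!!$, this proves our first main result.

**Theorem 4.2.** *For $n\ge4$ and $\alpha\in(0,1)$,*

$$
\log N_2(n,\alpha)=\Theta(n),\qquad
\log N_d(n,\alpha)=\Theta\Big(n\log\min\Big\{n,\frac2{1-\alpha}\Big\}\Big)\quad(d\ge3),
$$

*with constants that depend only on $d$. A catalogue can be computed within the corresponding upper bound, multiplied by $L^{O(1)}$. In the plane, one catalogue serves all $\alpha$.*

## 5 Exact and high-precision solvers

From now on $\alpha=p/q$ is a fixed rational number, and constants may depend on it.

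### 5.1 Exact optimization

We use the following result [1, Sect. 14.2]. Given two integer polynomials of bounded degree in $r$ variables, the infimum of one on the real zero set of the other can be computed exactly, together with a minimizer if one exists. The output consists of real algebraic numbers. The time is $2^{O(r)}$ times a polynomial in the coefficient length.

For a given topology, introduce the BP coordinates and two variables $s_e,u_e$ for each edge. The geometry optimization is then the minimization of $\sum_e u_e^2s_e^2$ subject to the single equation

$$
\sum_e\big(s_e^4-|e^+-e^-|^2\big)^2+\big(u_e^{2q}-m_e^p\big)^2=0 .
$$

This problem has $O(n)$ variables and bounded degree. We solve it for every entry of the catalogue and compare the resulting algebraic numbers.

**Theorem 5.1.** *An optimal network and its exact cost can be computed deterministically in time $2^{O(n)}L^{O(1)}$.*

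### 5.2 A subexponential solver

On a graph, concave-cost flows with $n$ terminals can be optimized in $3^n$ times polynomial time [7]. Applied to a fine grid, this gives an exponential-time approximation of (1). Subexponential algorithms are known for Steiner trees in planar graphs [15]. For constant $\varepsilon$, quasi-polynomial approximation schemes are known for planar buy-at-bulk problems with polynomially bounded demands [6].

Our solver guesses a separator and the masses exchanged across it, and then recurses on both sides. The obstacle is that each exchanged mass can be any of $2^n$ subset sums. Rounding them at a common precision does not work, because a cheap solution may rely on exact cancellations inside distant clusters. Instead, we round the flows along a minimum spanning tree of the separator, each at a precision suited to the length of its edge. Lemma 2.2 confines every such flow to polynomially many values. The details are in App. C.

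**Proposition 5.2.** *There is a constant $n_0$ with the following property. Let $\mu$ have $n>n_0$ terminals, with integer masses and with coordinates that are multiples of a power of two $u$. Put $W=\sum_x|\mu(x)|$, and let $\delta\le1/(dn)$ be a power of two. Then one can list, in polynomial time per entry, $(n\log W/\delta)^{O(n^{1-1/d})}$ decompositions $\mu=\mu_1+\mu_2$ into instances with integer masses, such that at least one satisfies*

$$
\|\mu_1\|+\|\mu_2\|\le(1+16dn^2\delta)\,\|\mu\| .
$$

*Each listed $\mu_i$ has at most $\theta'n$ terminals and total absolute mass at most $4n^2W$. Its terminals lie in the bounding box of $\mu$, and their coordinates are multiples of a power of two that is at least $\delta u/(2W)$.*

**Theorem 5.3.** *For every $\varepsilon\in(0,1)$, a network of cost at most $(1+\varepsilon)\|\mu\|$ can be computed deterministically in time $(L/\varepsilon)^{O(n^{1-1/d})}$.*

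*Proof.* Fix a power of two $\delta$ of order $\varepsilon/n^3$, with a sufficiently small constant. Instances with at most $n_0$ terminals are solved by Theorem 5.1, and their BPs are rounded with relative loss at most $\delta$. For a larger instance, solve both parts of every listed decomposition recursively and superpose the two networks. Return the cheapest result, evaluating costs to relative accuracy $\delta$.

The recursion has depth $O(\log n)$, and each level loses a factor $1+O(n^2\delta)$. The total loss is at most $1+\varepsilon$.

By the size bounds in Proposition 5.2, $\log W\le L+O(\log^2n)$ throughout, and all bit lengths stay polynomial in $L+\log(1/\varepsilon)$. A call at depth $i$ therefore makes $(L/\varepsilon)^{O((\theta'^{\,i}n)^{1-1/d})}$ further calls. The exponents form a geometric series with sum $O(n^{1-1/d})$. ∎

For example, a planar instance of polynomial bit length is solved to any inverse-polynomial relative error in time $2^{O(\sqrt n\log n)}$.

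## 6 NP-hardness in the plane

BOT is commonly described as NP-hard. The results behind this description concern $\alpha=0$ [9] or concave-cost flows on general graphs [13]. We know of no earlier proof for the Euclidean problem with a given $\alpha\in(0,1)$.

Our reduction uses two gadgets. A *wire* is a row of alternating sources and sinks, in which all sources ship forward or all ship backward. A *junction* is a heavy source next to a heavy sink. The edge between them carries additional light flows almost for free, so it lets up to four wires meet. The complete proof is in App. D.

**Theorem 6.1.** *For every rational $\alpha\in(0,1)$ and every $d\ge2$, BOT is NP-hard, even when the terminals lie in a plane and all coordinates and masses are integers bounded by a polynomial in $n$. Unless $\mathrm P=\mathrm{NP}$, it has no $(1+\varepsilon)$-approximation in time polynomial in $L$ and $1/\varepsilon$.*

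## 7 Generalization to other costs and to manifolds

The planar catalogue uses only the absence of crossings. Replace $m^\alpha$ by any concave nondecreasing cost that vanishes exactly at $m=0$. Merging overlaps and cancelling cycles still do not increase the cost, so some optimal network is a crossing-free forest with at most $2n-2$ vertices. The same $2^{O(n)}$ topologies therefore serve all these costs.

Lippmann et al. [14] also study BOT on embedded surfaces. Let $\mathcal M\subset\mathbb R^d$ be a closed connected smooth submanifold, and let the edges be shortest geodesics. An optimal forest with at most $2n-2$ vertices exists by compactness, and (2) holds for subarcs and geodesic distances. Geodesic and Euclidean distances on $\mathcal M$ are comparable. Hence Lemma 3.1 holds with an additional factor depending on $\mathcal M$, and the cube argument of Lemma 3.2 is unchanged. Section 4.1 then gives a catalogue of size $(2/(1-\alpha))^{O_{\mathcal M}(n)}$.

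## 8 Conclusions

For fixed $d$ and $\alpha$, only exponentially many of the super-exponentially many BOT topologies are needed, and they can be listed before the masses are known. The base of this exponential is uniform in $\alpha$ only in the plane. The same separators give high-precision solutions in subexponential time, while polynomial time is impossible unless $\mathrm P=\mathrm{NP}$.

The constants in our exponents are large, and we make no claim of practical efficiency. We also leave open whether exact solutions can be found in subexponential time, and whether Theorem 6.1 holds with a single source.

## Appendix overview

- **A** proves Lemmas 2.1 and 2.2.
- **B** proves the lower bounds on catalogues in Lemma 4.1.
- **C** constructs the decompositions of Proposition 5.2.
- **D** gives the reduction for Theorem 6.1.

## A Basic properties of optimal networks

*Proof of Lemma 2.1.* Discard the edges of zero flow or length. If a cycle remains, add a circulation of size $t$ along it. The cost is strictly concave in $t$ on each interval where no flow vanishes, and it tends to infinity with $|t|$. So we can strictly lower the cost while removing an edge.

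Thus every network can be replaced by a forest. Straightening it at BPs of degree two and projecting its vertices to the convex hull do not increase the cost. A forest whose BPs have degree at least three has at most $n-2$ BPs, and its flows are determined by $\mu$. Compactness gives (a).

In an optimal network, two edges cannot overlap in a segment, since $|m\pm m'|^\alpha<m^\alpha+m'^\alpha$. After subdivision there is no cycle, by the argument above. There is also no bend at a BP of degree two. This gives (b). ∎

*Proof of Lemma 2.2.* Put $m=|\mu(\{f\le s\})|$. For $r\in(s,t)$, the edges with exactly one endpoint in $\{f\le r\}$ carry total flow at least $m$. By subadditivity, their values $m_e^\alpha$ sum to at least $m^\alpha$. Each edge occurs for a set of $r$ whose measure is at most its length. Integrate over $r$. ∎

## B Forced matchings (proof of Lemma 4.1)

Say that $\mu$ *forces* a perfect matching of its terminals if its only optimal forest consists of the pairwise disjoint segments joining matched terminals.

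**A topology serves at most one matching.** Suppose that $\mu$ forces a matching and that $T$ is optimal for $\mu$. Place the BPs optimally, and consider the components of $T$ formed by the edges with nonzero flow. Each has total mass zero, and its image is a connected subset of the union of the segments. Hence it contains exactly one matched pair.

The paths of $T$ joining matched leaves are therefore vertex-disjoint. An edge lies on one of them if and only if it has an odd number of terminals on each side. So $T$ and the support of $\mu$ determine the matching.

Now suppose that $r$ different matchings of a set of $2k$ points can be forced by integer masses. Take $\lfloor n/(2k)\rfloor$ copies far apart, and give mass zero to any remaining points. Since all flows are at least one, an optimal forest cannot connect two copies. Thus

$$
N_d(n,\alpha)\ge r^{\lfloor n/(2k)\rfloor}.
$$

**Part (a).** Put unit sources at two adjacent corners of a unit square and unit sinks at the others. The two sides joining them cost $2$. Any forest costs at least its length. A connected one has length at least $1+\sqrt3$, the Steiner length of the square, and the diagonal pairing needs length $2\sqrt2$. Hence both pairs of opposite sides can be forced.

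**Part (b).** For $1\le i,j\le k$, put

$$
s_i=\big(\cos\tfrac{2\pi i}k,\ \sin\tfrac{2\pi i}k,\ 0\big),\qquad t_j=\big(0,0,\tfrac jk\big).
$$

The distance $v_j=|s_i-t_j|\in[1,\sqrt2]$ does not depend on $i$. Given a permutation $\sigma$, let $s_{\sigma(j)}$ have supply $j$ and let $t_j$ have demand $j$. Write $\xi=1-\alpha\le k^{-13}$, and let $W\le k^2$ be the total supply. We take $k$ large.

An optimal forest decomposes into $W$ directed unit paths $P$, and the flow $m$ on an edge is the number of paths using it. Let $t_{j(P)}$ be the sink of $P$. Comparison with the matching $\sigma$ gives

$$
\sum_P\int_Pm^{-\xi}\ \le\ \sum_Pv_{j(P)}\,j(P)^{-\xi}. \tag{4}
$$

Since $m\le W$, it follows that

$$
\sum_P\big(\operatorname{length}(P)-v_{j(P)}\big)\le2W(W^\xi-1)\le k^{-10}.
$$

Every path thus lies in a thin ellipsoid whose foci are its endpoints. In particular, it is within $\omega=2k^{-5}$ of the segment between them.

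Consider points $z=rs_i+(1-r)t_j$ and $z'=r's_{i'}+(1-r')t_{j'}$ on two such segments. Their distances from the axis give $|r-r'|\le|z-z'|$. If $j\ne j'$, comparing heights gives $|z-z'|\ge(1-r)/(2k)$. If $i\ne i'$, comparing horizontal coordinates and using $|s_i-s_{i'}|\ge4/k$ gives $|z-z'|\ge2r/k$.

Put $\lambda=7k\omega=14k^{-4}$. These estimates show that

- a path meets a path with a different sink only within distance $\lambda$ of its own source;
- a path meets a path with a different source only within distance $\lambda$ of its own sink.

On a path to $t_j$, we therefore have $m\le j$ beyond distance $\lambda$ from the source. Everywhere, $m^{-\xi}\ge j^{-\xi}-\xi\ln W$. Integrating over the distance from the source gives

$$
\int_Pm^{-\xi}\ge v_j\,j^{-\xi}-\lambda\xi\ln W. \tag{5}
$$

Suppose that $t_j$ is served by two sources. On a path to $t_j$, we then have $m\le j-1$ at distances between $\lambda$ and $v_j-\lambda$ from the source. This improves (5) by at least

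$$
\tfrac12\big((j-1)^{-\xi}-j^{-\xi}\big)\ge\frac{\xi}{4k}.
$$

For large $k$ this exceeds the total error $W\lambda\xi\ln W$ in (5), contradicting (4).

So every sink is served by one source. All $k$ sources are used, and the masses identify the resulting bijection as $\sigma$. Paths of different pairs are disjoint by the two properties above, and optimality makes them straight. Thus all $k!$ matchings can be forced. ∎

## C Rounding at a separator (proof of Proposition 5.2)

We repeatedly use the following property. If an edge of length $\ell$ is deleted from a minimum spanning tree, the two resulting vertex sets are at distance $\ell$.

**An estimate of the optimum.** Let $X$ be the set of terminals, and route $\mu$ along a minimum spanning tree of $X$. Apply Lemma 2.2 to the distance from one side of an edge. It shows that each edge costs at most $\|\mu\|$. We can therefore compute a power of two $V$ with

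$$
\|\mu\|\le V\le4n\|\mu\|.
$$

**An exact decomposition.** Take an optimal forest in the convex hull of $X$, and apply Lemma 3.2 with $U=X$. Put $k=\lceil K(2n)^{1-1/d}\rceil$, and choose $n_0\ge 4\cdot 3^d$ so that $\theta n+2k\le\theta'n$ for $n>n_0$.

Let $Z=X\cap A$. The edges inside $A\cup Y$ form a network for a measure $\mu|_Z+\nu^*$, where $\nu^*$ is an integer measure on $Y$. The other edges form a network for the remainder, so

$$
\big\|\mu|_Z+\nu^*\big\|+\big\|\mu|_{X\setminus Z}-\nu^*\big\|\le\|\mu\|. \tag{6}
$$

By $(\ast)$, there are $n^{O(k)}$ candidates for $Z=(X\cap R)\setminus Y$.

**Rounding the positions.** Fix $y\in Y$ with $m=|\nu^*(y)|\ne0$. Consider the branches of the forest at $y$ that begin with an edge inside $A\cup Y$. They transport net mass $m$ between $y$ and a set of terminals. Hence $1\le m\le W$. Lemma 2.2, applied to these branches and to $f=|\cdot-y|$, gives

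$$
m^\alpha\operatorname{dist}(y,X)\le V .
$$

Let $h$ be the power of two with $\delta V/2<hm^\alpha\le\delta V$. There are $O(\log W)$ possible values of $h$. A nearest terminal $x$ satisfies $|x-y|<2h/\delta$. Round $y$ coordinatewise towards $x$, to a point of $x+h\mathbb Z^d$. Moving the mass there costs at most $\sqrt d\,\delta V$, and the new point belongs to a known set of $O(n\delta^{-d}\log W)$ points.

Doing this for every $y$ gives an integer measure $\nu'$ on a set $Y'$ of at most $k$ candidate points. It satisfies

$$
\|\nu'-\nu^*\|\le k\sqrt d\,\delta V\le V,\qquad\text{and hence}\qquad\big\|\mu|_Z+\nu'\big\|\le2V .
$$

**Rounding the masses.** If $Y'$ is empty, put $\nu=0$. Otherwise take a rooted minimum spanning tree of $Y'$. Consider an edge of length $\ell$, let $S$ be the set of vertices below it, and put $f=\operatorname{dist}(\cdot,S)$.

Divide $(0,\ell)$ into $n+1$ equal open intervals. One of them, $(s,t)$, contains no value of $f$ on $Z$, and it can be found from $Z$ and $Y'$. Lemma 2.2, applied to $\mu|_Z+\nu'$, gives

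$$
\big|\nu'(S)+\mu(Z\cap\{f\le s\})\big|\le\big(2(n+1)V/\ell\big)^{1/\alpha}. \tag{7}
$$

Round $\nu'(S)$ towards zero to a multiple of $\max\{1,\lfloor(\delta V/\ell)^{1/\alpha}\rfloor\}$. Since $\nu'(S)$ is an integer, the rounding error $r$ always satisfies $|r|^\alpha\ell\le\delta V$. By (7), the rounded value belongs to a known set of $O((n/\delta)^{1/\alpha})$ integers.

The rounded values on all tree edges, together with the total mass $-\mu(Z)$, determine an integer measure $\nu$ on $Y'$. Routing the errors along the tree gives $\|\nu-\nu'\|\le k\delta V$.

**The list.** Put $\mu_1=\mu|_Z+\nu$ and $\mu_2=\mu-\mu_1$. By (6) and the triangle inequality,

$$
\|\mu_1\|+\|\mu_2\|\le\|\mu\|+2(\sqrt d+1)k\delta V\le(1+16dn^2\delta)\|\mu\|.
$$

Each part has at most $\theta n+2k\le\theta'n$ terminals, all in the bounding box of $X$. Each rounded tree flow is at most $kW$, so the total absolute mass of $\nu$ is at most $3k^2W$. Lemma 2.2 gives $V\ge\|\mu\|\ge u$, and hence every $h$ exceeds $\delta u/(2W)$.

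We enumerate all candidates for $Z$, $Y'$ and the rounded tree flows. We discard those that are unbalanced or violate these size bounds. There are $(n\log W/\delta)^{O(k)}$ candidates. ∎

## D Reduction from exact cover (proof of Theorem 6.1)

Projection onto a plane does not increase costs, so we may take $d=2$. We reduce from Exact Cover by 3-Sets [10]. Its input consists of triples $S_1,\dots,S_r\subseteq\{1,\dots,N\}$, and it asks whether some of them partition the ground set.

### D.1 All-or-nothing flows on a grid

Consider a digraph with arc weights $a_e$ and vertex supplies $b_v$. An *all-or-nothing flow* is a choice of states $x_e\in\{0,1\}$ such that

$$
\sum_{e\text{ out of }v}a_ex_e-\sum_{e\text{ into }v}a_ex_e=b_v\qquad\text{for every }v. \tag{8}
$$

As in [11], distinct weights allow such flows to cross without interacting.

Put $w_i=N+i$, and take a grid with $2N$ rows and $r$ columns. For $i\le N$:

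- the arcs $(i,j)\to(i,j+1)$ have weight $w_i$;
- the vertex $(i,1)$ has supply $w_i$, and the other vertices of the row have supply zero;
- the arc $(i,j)\to(i+1,j)$ has weight $\sum_{i'\in S_j,\,i'\le i}w_{i'}$, and is omitted if this sum is zero.

The lower half is the mirror image of the upper half, with arcs reversed and supplies negated. The arcs from row $N$ to row $N+1$ are their own mirror images.

At a vertex $(i,j)$ with $i\le N$, let $x,x'$ be the incoming and outgoing row states. Set $x=1$ in the first column and $x'=0$ in the last. Let $y,y'$ be the column states, and let $t$ be the incoming column weight. Then $t\ne w_i$, because the weights are distinct and any two sum to more than $2N$. Equation (8) reads

$$
w_i(x-x')=t(y'-y)\quad(i\notin S_j),\qquad\quad w_i(x-x'-y')=t(y'-y)\quad(i\in S_j).
$$

If $t>0$, both equations force $y=y'$. So each column has a single state $y_j$ in the upper half. Summing along row $i$ gives $\sum_{j:\,i\in S_j}y_j=1$, which is an exact cover. Conversely, an exact cover defines such states, and we mirror them. Thus (8) is solvable if and only if an exact cover exists.

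### D.2 The BOT instance

Replace each grid vertex $v=(i,j)$ by the horizontal segment $H_v$ of length two centred at $(8j,8i)$. Put a source of supply $M$ at its left end and a sink of demand $M+D_v$ at its right end, where

$$
D_v=\sum_{e\text{ out of }v}a_e-b_v .
$$

A horizontal arc becomes a wire of length six between the facing ends of two segments. A vertical arc becomes a wire of length eight between their midpoints. On a wire of weight $a$, place sources of supply $a$, called *items*, at odd distances from its start. Place *point sinks* of demand $a$ at the interior even distances. The total mass is zero.

Call the segments $H_v$ and the point sinks *hubs*. Different hubs are at distance at least two. The closed unit disc around an item meets the hubs and the other such discs only in two antipodal *contact points*, each of which lies on a hub. There are only finitely many local patterns. By compactness, there is an absolute constant $\kappa\in(0,1/100)$ with the following property:

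> $(\ast\ast)$ A point of one of these discs that is within $\kappa$ of a hub or of another disc is within $1/10$ of a contact point of its own disc.

Let $I$ be the number of items and $J$ the number of segments. Let $W$ be the sum of all item supplies, all point-sink demands and all $|D_v|$. Fix a positive rational $\eta\le\gamma\kappa/100$, and put $\delta=\eta/W$. Since $0<\alpha<1$, there is a polynomially bounded integer $M>2W$ with

$$
2J\big((M+W)^\alpha-(M-W)^\alpha\big)\le\frac\eta2,\qquad (M-W)^\alpha\ge\frac{W+1}{\delta^2}. \tag{9}
$$

Put $E=2JM^\alpha+\sum a^\alpha$, where the sum runs over the items. We show that $\|\mu\|\le E+\eta/2$ if (8) is solvable, and that $\|\mu\|>E+\eta$ otherwise. Since $E$ is polynomially bounded, this proves both statements of the theorem.

Suppose first that (8) is solvable. On a wire in state one, send each item to its forward contact point. On a wire in state zero, send each item backward. Every point sink is served, and $H_v$ receives exactly $D_v$. The flows along $H_v$ are at most $M+W$, so the cost is at most $E+\eta/2$.

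### D.3 A cheap network yields a solution

Now suppose that an optimal forest has cost at most $E+\eta$.

**Heavy edges.** Every flow has a unique form $zM+z'$ with integers $z\ge0$ and $|z'|\le W$. Call an edge *heavy* if $z\ge1$, and *light* otherwise. The numbers $z$ form a flow with unit supplies at the left ends and unit demands at the right ends of the segments. So the heavy edges are the union of $J$ paths $P_v$, where $P_v$ starts at the left end of $H_v$.

By (9), the heavy edges have total length at most $2J+\delta^2$. Each $P_v$ has length at least two inside the disc of radius two around its start. These discs are at distance at least four from each other, so no path can reach another disc. Hence the paths are disjoint, and $P_v$ ends at the right end of $H_v$. Its length is at most $2+\delta^2$, so it stays within $2\delta$ of $H_v$.

**Light edges.** By (9), the light edges cost at most $\sum a^\alpha+2\eta$. Put $\rho=1-2\delta$. The open disc of radius $\rho$ around an item meets no heavy edge.

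The function $g(m)=m^\alpha-\gamma$ is positive and increasing on $[1,\infty)$. It is also subadditive there, because $x^\alpha+y^\alpha-(x+y)^\alpha$ increases in both variables and equals $\gamma$ at $(1,1)$. Every circle of radius less than $\rho$ around an item of supply $a$ is crossed by total flow at least $a$. Integrating over the radii shows that the light edges cost at least

$$
\rho\sum g(a)+\gamma\cdot(\text{total light length}).
$$

Since $\sum a^\alpha\le W$, the total light length is at most $\rho I+\tau$, where $\tau=4\eta/\gamma\le\kappa/25$.

For each item, choose a path in the forest that starts at the item and stops on first reaching distance $\rho$. Call it a *spoke*, and call its end the *tip*. The spokes are disjoint and each has length at least $\rho$. So each has length at most $\rho+\tau$, and the rest of the light network has total length at most $\tau$.

**Assigning items to hubs.** Call the spokes, the paths $P_v$ and the point sinks *pieces*. Two pieces are *linked* if they meet or are joined through the rest of the light network. A link has length at most $\tau$.

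All other pieces avoid the open disc of radius $\rho$ around a given item. A link can therefore leave its spoke only at distance at least $\rho-\tau$ from the item, which is within $2\tau$ of the tip. Every spoke has a link, since each component has total mass zero. Its tip is thus within $3\tau+2\delta\le\kappa$ of a hub or of another unit disc. By $(\ast\ast)$, the tip is within $1/10$ of one of its contact points. Assign the item to the hub containing that point.

The tips of two linked spokes are within $5\tau$ of each other, whereas hubs are at least two apart. It follows that linked pieces of any kind belong to the same hub. Every component contains a sink. Hence the terminals of each component are exactly those of one hub together with the items assigned to it.

Each point sink therefore receives exactly one of its two neighbouring items. Along a wire, all items are then assigned forward or all are assigned backward. Set $x_e=1$ in the first case and $x_e=0$ in the second. The mass balance of the component of $H_v$ is

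$$
\sum_{e\text{ into }v}a_ex_e+\sum_{e\text{ out of }v}a_e(1-x_e)=D_v ,
$$

which is (8). ∎
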